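# Optimality of the cyclic order of relaxed projections is undecidable

Claude

*Autonomous unpublished manuscript*

**Summary.** For each fixed rational relaxation parameter in $(0,2)$ we show that no algorithm decides whether the cyclic order gives the relaxed Kaczmarz iteration its best asymptotic rate. This holds for overdetermined systems of a fixed size, with 22 unknowns and real algebraic coefficients, on which every order has a rate close to one. If the parameter may change from step to step, then every consistent system of full column rank can be solved in finitely many steps, and for algebraic coefficients a shortest schedule can be computed.

*Mathematics Subject Classification (2020):* 65F10, 15A60, 03D35

## 1 Introduction

Let $Ax=f$ be a consistent system whose matrix has rank $k$ and nonzero rows $r_1,\dots,r_n\in\mathbb R^k$. When it is solved by relaxed projections onto the individual equations, the error obeys

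$$x_i=R_{j_i}x_{i-1},\qquad R_j=I-\omega\frac{r_jr_j^{\mathsf T}}{r_j^{\mathsf T}r_j},\qquad 0<\omega<2. \tag{1.1}$$

These operators are the first example of paracontractions in Elsner, Koltracht and Neumann [5], whose Theorem 1 gives convergence for every order $\{j_i\}$ that uses each index infinitely often. A remark in [5, Sect. 4] asks for the indices and relaxation parameters that make convergence as fast as possible. Our purpose is to show a limit on what any answer can achieve.

The *rate* of an order is

$$\liminf_{i\to\infty}\|R_{j_i}\cdots R_{j_1}\|^{1/i},$$

and an order is *optimal* if no order has a smaller rate. Norms are Euclidean unless marked otherwise. For an order of period $l$, the rate is the $l$-th root of the spectral radius of the product over one period. The *cyclic order* is $1,\dots,n,1,\dots,n,\dots$. For work on rates and on the influence of the order, see Nelson and Neumann [11], Hansen and Hochstenbach [6], and Yu and Diakonikolas [15].

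In Sect. 2 we construct closed polygons along which the product of the relaxed projections acts on a subspace as a multiple of a prescribed matrix. In Sect. 3 we convert them into linear systems and bound the rate of every order from below (Theorem 1). The main difficulty is that an order is free to leave a polygon at any step.

In Sect. 4 we deduce that, for each fixed rational $\omega\in(0,2)$, optimality of the cyclic order is undecidable for matrices with 22 columns and real algebraic entries (Theorem 2). The closest earlier results concern unrestricted matrices. Tsitsiklis and Blondel [14] proved that their best rate, the lower spectral radius, is not computable, and Jungers and Mason [9] treated switching that depends on the state. Both use the undecidability of the existence of a zero product, due to Paterson [12] and recently extended to $2\times2$ matrices in [13]. Blondel and Tsitsiklis [4] proved a threshold problem undecidable for the worst rate. Our matrices are symmetric rank one modifications of the identity with a common prescribed spectrum, and in our examples no product vanishes.

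In Sect. 5 we let $\omega$ vary with the step. The best schedule is then finite, and it is computable for algebraic data (Theorem 3).

## 2 Circuits

Fix $\omega\in(0,2)$ and $d\ge1$, and put $\gamma=2/\omega-1>0$ and $m=d+3$. Let $e_1,e_2,e_3$ be the first three coordinate vectors of $\mathbb R^m$, and let $U\cong\mathbb R^d$ be the span of the others.

**Definition 1.** A *circuit* of length $L$ is a sequence of unit vectors $p_{-1},p_0,\dots,p_L\in\mathbb R^m$ with $p_{-1}=p_{L-1}=e_3$, $p_0=p_L=e_1$, and

$$p_t\perp p_{t-1},\qquad p_t\ne\pm p_{t-2},\qquad 1\le t\le L.$$

Its *edge vectors* are $a_t=p_t-p_{t-1}$, and its *transfer matrix* is

$$N=Q_L\cdots Q_1,\qquad Q_t=I-\tfrac\omega2a_ta_t^{\mathsf T}.$$

We write $N_{>t}=Q_L\cdots Q_{t+1}$ and $N_{<t}=Q_{t-1}\cdots Q_1$.

Circuits can be concatenated. Those of length $L$ form a smooth manifold, with free vertices $p_1,\dots,p_{L-2}$. Indeed, any three consecutive vertices are independent, so the Jacobian of the defining equations is block triangular of full rank.

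Since $\|a_t\|^2=2$, the matrix $Q_t$ strictly shortens every vector not orthogonal to $a_t$. Hence $N$ is a strict contraction on the span of the edge vectors.

The last edge vector is always $a_*=e_1-e_3$. Let $V$ be the range of $Q_L$, so that $V=\mathbb R^m$ if $\omega\ne1$ and $V=a_*^\perp$ if $\omega=1$. Then $U\subset V$, and $N$ maps $V$ bijectively onto itself. For $\omega=1$ this holds because, with $a_0=a_*$, we have $a_t\cdot a_{t-1}=-1-p_t\cdot p_{t-2}\neq0$, so that $Q_t$ maps $a_{t-1}^\perp$ bijectively onto $a_t^\perp$.

If the edge vectors span $Y$, then

$$\operatorname{span}\{N_{<t}^{\mathsf T}a_t:t\le L\}=Y,\qquad \operatorname{span}\{N_{>t}a_t:t<L\}=V\cap Y. \tag{2.1}$$

The first family is a triangular transform of $a_1,\dots,a_L$. The second is the image under $Q_L$ of a triangular transform of $a_1,\dots,a_{L-1}$, and these span $Y$ because $\sum a_t=0$.

**Example 1.** Let $H$ consist of $l$ copies of the hexagon

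$$p_0,\dots,p_6=e_1,\ e_2,\ -e_3,\ -e_1,\ -e_2,\ e_3,\ e_1.$$

Its edge vectors span $U^\perp$, and its transfer matrix fixes $U$ pointwise. Arbitrary velocities $u_t\in U$ of the free vertices give a tangent vector to the manifold of circuits. For $u\in U$, the corresponding derivative of $Nu$ is

$$-\frac\omega2\sum_{t=1}^{L-2}(u_t\cdot u)(w_t-w_{t+1}),\qquad w_t=N_{>t}a_t.$$

By (2.1) the $w_t$ with $t<L$ in the last hexagon span $V\cap U^\perp$. They do not depend on $l$, while $w_1\to0$ as $l\to\infty$. We fix $l$ so large that the differences $w_t-w_{t+1}$ span $V\cap U^\perp$. Every linear map $U\to V\cap U^\perp$ is then a derivative of $N|_U$ at $H$.

Call a circuit *regular* if the map from circuits to $N|_U\in\operatorname{Hom}(U,V)$ has surjective derivative there.

**Lemma 1.** *For every linear map $M:U\to U$ with $\det M>0$ and every sufficiently small $\mu>0$, some circuit has $N|_U=\mu M$. Moreover, there is a regular circuit $K$ whose edge vectors span $\mathbb R^m$ and for which $N|_U$ is a positive multiple of the identity.*

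*Proof.* Take a unit vector $u\in U$ and consider circuits in $\mathbb Ru\oplus U^\perp$. By Example 1, those near $H$ for which $Nu$ is a multiple $\nu u$ of $u$ form a manifold. Since $L-2>3$, it has a tangent vector with some $u_t\ne0$. Along a curve with this tangent, some edge vector ceases to be orthogonal to $u$, so $\nu$ drops below 1. Thus $\nu$ takes all values in an interval $(\nu_0,1]$.

These circuits fix $U\cap u^\perp$. By concatenation we obtain every $\nu\in(0,1]$, and then every symmetric positive definite map on $U$ of norm at most one. Every real matrix with positive determinant is a product of symmetric positive definite matrices [1]. The first assertion follows.

The circuits of a given length with $NU\subset U$ form a semialgebraic set, hence a finite union of smooth manifolds [2]. By the first assertion, the values $N|_U$ of positive determinant taken on these countably many manifolds form a set of positive measure. Sard's theorem gives a circuit $K_1$ with $N|_U=B$, $\det B>0$, at which every map $U\to U$ is a derivative of $N|_U$.

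Let $K$ be $K_1$, followed by $H$, followed by a circuit with $N|_U=\mu B^{-1}$, where $0<\mu<1$. Variations of $K_1$ and of $H$ show that $K$ is regular, since the last circuit acts bijectively on $V$. A vector orthogonal to all edge vectors of $K$ lies in $U$ and is fixed by $N$. As $N|_U=\mu I$, it is zero. $\square$

Next consider relaxed projections onto affine hyperplanes $a_t\cdot y=h_t$, where $\|a_t\|^2=2$:

$$y_t=y_{t-1}+\Delta_ta_t,\qquad \Delta_t=\tfrac\omega2(h_t-a_t\cdot y_{t-1}). \tag{2.2}$$

We have $\frac12(\|y_t\|^2-\|y_{t-1}\|^2)=h_t\Delta_t-\gamma\Delta_t^2$, and therefore

$$\gamma-h_t\Delta_t=\gamma(1-\Delta_t)^2-2(h_t-\gamma)\Delta_t+\tfrac12\big(\|y_t\|^2-\|y_{t-1}\|^2\big). \tag{2.3}$$

If the $a_t$ come from a circuit, all $h_t=\gamma$, and $y_0=e_1$, then $y_t=p_t$ and $\Delta_t=1$ throughout. We shall arrange that long runs of such unit steps are possible only along the circuits, forwards or backwards.

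**Definition 2.** The *graph* of circuits $C_0,\dots,C_s$ has one directed cycle for each circuit. The cycles share their last edge $g_*$ and its endpoints, and are otherwise disjoint. Each edge $g$ carries its edge vector $a(g)$. An arbitrary sequence of edges $g_1,\dots,g_l$ is *balanced* if, for some $y_0$, the recursion (2.2) with $a_t=a(g_t)$ and $h_t=\gamma$ gives $\Delta_1=\dots=\Delta_l=1$. A triple of edges is *consecutive* if it, or its reverse, is a directed path.

**Lemma 2.** *Let $M_0,\dots,M_s:U\to U$ have positive determinants. There are regular circuits $C_0,\dots,C_s$ such that:*

(i) *the transfer matrix of $C_j$ satisfies $\|N\|<1$ and $N|_U=\mu_jM_j$ with $\mu_j>0$;*

(ii) *for each circuit, the vectors $(1,N_{>t}a_t,N_{<t}^{\mathsf T}a_t)$, $t<L$, span $\mathbb R\times V\times\mathbb R^m$;*

(iii) *the vectors of any $m$ distinct edges of the graph are independent;*

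(iv) *in every balanced sequence of $2m+1$ edges, the middle triple is consecutive.*

*Proof.* Start with $C_j=K^lC_j'K^l$, where $C_j'$ realizes a positive multiple of $M_j$ and $l>m$. Then (i) holds. Varying any single copy of $K$ shows that $C_j$ is regular.

Let $l\to\infty$. For $t$ in $C_j'$, the vector in (ii) tends to $(1,0,0)$. For $t$ in the first copy of $K$, its second component tends to zero and its third is fixed. In the last copy these roles are exchanged. By (2.1), condition (ii) holds for large $l$, which we now fix.

We obtain (iii) and (iv) by small perturbations that preserve the equations $N|_U=\mu_jM_j$. There are finitely many sets and sequences of edges to treat. For each we find a polynomial in the vertices whose nonvanishing gives what is required. Nonvanishing is an open condition, as are regularity, (ii) and $\|N\|<1$. So it suffices to make one such polynomial nonzero at a time, by an arbitrarily small perturbation.

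Given at most $2m+1$ edges, choose in each cycle a copy of $K$ that contains none of them, and delete its free vertices. What remains is a tree containing the given edges and $g_*$. A *placement* of this tree assigns unit vectors to its vertices so that adjacent ones are orthogonal. The placements with $g_*$ fixed form an iterated bundle of spheres, hence a connected analytic manifold.

By the regularity of $K$ and the implicit function theorem, any small change of the placement can be compensated by the deleted vertices, so as to restore the circuit equations and $N|_U=\mu_jM_j$. This remains true after earlier small perturbations. It is therefore enough to find one placement at which the polynomial is nonzero. In looking for it we may move $g_*$, since an orthogonal map brings it back.

We build placements one edge at a time. An edge attached to a vertex $p$ has the vector $\pm(p'-p)$, with $p'$ any unit vector orthogonal to $p$. These vectors span $\mathbb R^m$, so a dense set of choices of $p'$ avoids any given proper subspace. This proves (iii), the polynomial being a determinant.

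For (iv), take a sequence whose middle triple is not consecutive. It is balanced exactly when the equations

$$a_t\cdot(y_0+a_1+\dots+a_{t-1})=-1 \tag{2.4}$$

have a solution $y_0$. If $a_t=a_{t'}$ with $t<t'$, they imply

$$a_t\cdot(a_t+\dots+a_{t'-1})=0. \tag{2.5}$$

*Case 1: An edge is repeated.* Take $g_t=g_{t'}$ with $t'-t>0$ minimal, and use the left side of (2.5) as the polynomial. If $t'=t+1$, it equals 2. Otherwise choose among $g_{t+1},\dots,g_{t'-1}$ an edge farthest from $g_t$ in the tree. Its far endpoint enters (2.5) through this edge only. Place its near endpoint so that it is not parallel to $a_t$. Moving the far endpoint then changes the value of the polynomial.

In the remaining cases all edges are distinct. We use the determinant of the augmented matrix of $m+1$ successive equations (2.4). It is nonzero if these equations are inconsistent and their vectors $a_t$ have rank $m$. Call two edges *linked* if the head of one is the tail of the other.

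*Case 2: Two successive edges $g_t,g_{t+1}$ of the middle triple are not linked.* We give them the same vector $a$, which violates (2.5). If they share a head or a tail, place their other endpoints at the same point. Then add the other edges so that the $m+1$ chosen equations have rank $m$.

If they are disjoint, let $g$ be the last edge on the path joining $g_t$ to $g_{t+1}$ in the tree. At least one of the ranges $[t,t+m]$ and $[t+1-m,t+1]$ does not contain $g$, and we use that range. Place $g_t$, and then the path up to the endpoint $p$ of $g$ nearer to $g_t$, keeping the vectors in our range independent. We can ensure $|a\cdot p|\le1$. Equality holds if $p$ is an endpoint of $g_t$, and otherwise we choose $p$ close to $a^\perp$.

Place the tail and head of $g_{t+1}$ at $(b-a)/2$ and $(b+a)/2$, where $b\perp a$ and $\|b\|^2=2$. The number $b\cdot p$ takes every value of modulus at most $(2-(a\cdot p)^2)^{1/2}$, and this bound is at least $|a\cdot p|$. So the endpoint belonging to $g$ can be made orthogonal to $p$. Now add the remaining edges so that the rank is $m$.

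*Case 3: Both pairs of the middle triple $g_t,g_{t+1},g_{t+2}$ are linked.* As the triple is not consecutive, $g_t$ and $g_{t+2}$ share a head or a tail. Give them the same vector $a$, and complete the placement so that a range of $m+1$ equations containing the triple has rank $m$. Then $a$ and $a_{t+1}$ are independent, so $a\cdot(a+a_{t+1})>0$. This violates (2.5). $\square$

## 3 Main result

For a word $w=j_1\dots j_l$, possibly empty, write $M_w=M_{j_l}\cdots M_{j_1}$.

**Theorem 1.** *Let $\omega\in(0,2)$, $\rho_0<1$ and $\psi\in\mathbb R^d$, and let $M_0,\dots,M_s\in\mathbb R^{d\times d}$ have positive determinants. There are $\lambda\in(0,1)$, $\beta>0$ and integers $L_0,\dots,L_s$ such that for every $v\in\mathbb R^d$ with $\|v\|\le1$ there is a matrix $A$, with $d+4$ columns and successive groups of $L_0,\dots,L_s$ rows, having the following properties.*

(a) *Let $W_j$ be the product (1.1) over group $j$, taken in its natural order. The matrices $\lambda^{-L_j}W_j$ have a common invariant subspace on which, in a common basis, they are*

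$$\begin{pmatrix}1&\beta\psi^{\mathsf T}\\ v&\mu_0M_0\end{pmatrix}\quad(j=0),\qquad \begin{pmatrix}1&0\\0&\mu_jM_j\end{pmatrix}\quad(j\ge1),$$

*with $\mu_j>0$ and $\|\mu_jM_j\|<1$. On the quotient they are strict contractions in a common norm.*

(b) *Every order of the rows has rate at least $\rho_0$.*

(c) *If $\psi^{\mathsf T}M_wv\ge0$ for all words $w$ in $0,\dots,s$, then every order of the rows has rate at least $\lambda$.*

*If $\omega$, $\psi$ and the $M_j$ are rational, then $\lambda$ can be taken rational, and there is an algorithm that computes from a rational $v$ such a matrix $A$ with real algebraic entries.*

*Proof.* **Step 1: Construction.** Let $\sigma>0$ be small, and put $\tau=\sigma^2$ and $\lambda=1-\gamma\tau$. Take circuits near those of Lemma 2, of lengths $L_j$, and numbers $h(g)$ near $\gamma$, with $h(g_*)=\gamma$. To the edge $g$ assign the row

$$r(g)=(-\sigma h(g),\,a(g))\in\mathbb R^{1+m}.$$

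Group $j$ lists the rows of $C_j$, so every group ends with $r(g_*)$. By the *base point* we mean the circuits of Lemma 2 together with $h\equiv\gamma$ and $\tau=0$.

On a vector $x=(\xi,\sigma y)$, a step (1.1) acts by

$$\xi\mapsto\xi-\tau h\Delta,\qquad y\mapsto y+\Delta a,\qquad \Delta=\frac{\omega(h\xi-a\cdot y)}{2+\tau h^2}. \tag{3.1}$$

For $\tau=0$ and $\xi=1$ this is (2.2). Introduce coordinates $(\zeta,z)$ by

$$\xi=\zeta+\tau e_1\cdot z,\qquad y=\zeta e_1+z,$$

so that $\zeta=(\xi-\tau e_1\cdot y)/(1-\tau)$. Since $\zeta$ is preserved when $\tau=0$, in these coordinates

$$\lambda^{-L_j}W_j=\begin{pmatrix}1+\tau\alpha_j&\tau q_j^{\mathsf T}\\ b_j&N_j\end{pmatrix}, \tag{3.2}$$

where $\alpha_j,q_j,b_j,N_j$ are analytic in $\tau$, the vertices and $h$.

Fix a circuit, omit $j$, and set $\tau=0$. Then $N$ is the transfer matrix and does not depend on $h$. Running (2.2) from $y_0=e_1+z$ gives $b+Nz=y_L-e_1$ and

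$$\begin{aligned}\alpha+q\cdot z&=\sum_t(\gamma-h_t\Delta_t)-e_1\cdot(y_L-y_0)\\&=\gamma\sum_t(1-\Delta_t)^2-2\sum_t(h_t-\gamma)\Delta_t+\tfrac12\big(\|y_L-e_1\|^2-\|z\|^2\big),\end{aligned}$$

by (2.3). For $h\equiv\gamma$ the last expression is $O(\|z\|^2)$. Thus $\alpha$, $q$ and $b$ vanish for $h\equiv\gamma$, whatever the circuit. Using the first line for $q$ and the second for $\alpha$, we find at the base point

$$\frac{\partial(\alpha,b,q)}{\partial h_t}=\Big(-2,\ \tfrac\omega2N_{>t}a_t,\ \tfrac\omega2N_{<t}^{\mathsf T}a_t\Big).$$

Let $P_U$ and $P_V$ be the orthogonal projections onto $U$ and $V$. By regularity and Lemma 2(ii), the derivative of $(\alpha,P_Vb,P_Uq,P_VN|_U)$ with respect to the free vertices and $h_1,\dots,h_{L-1}$ is surjective. Hence, for all small $\tau,\varepsilon>0$ and all $\|v\|\le1$, the implicit function theorem solves

$$\alpha_j=0,\qquad N_j|_U=\mu_jM_j,\qquad (b_j,P_Uq_j)=\begin{cases}(\varepsilon v,\varepsilon\psi),&j=0,\\(0,0),&j\ge1.\end{cases} \tag{3.3}$$

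Here $P_V$ has been dropped, which needs justification only for $\omega=1$. In that case the range of $W_j$ is orthogonal to $r(g_*)$, so $b_j$ and the range of $N_j$ lie in $(a_*-\tau e_1)^\perp$. This space contains $U$, and $P_V$ is injective on it.

The solutions tend to the base point as $\tau,\varepsilon\to0$, uniformly in $v$. From now on consider any solution of (3.3), with positive $\tau,\varepsilon,\mu_j$, within a small distance $\eta$ of the base point. Implied constants depend only on the base point. We have

$$\tau,\ \|b_j\|,\ \|q_j\|=O(\eta),\qquad \|N_j\|\le\kappa<1,$$

with $\kappa$ fixed. The subspace $\{z\in U\}$ is invariant, and (3.2) acts on the quotient as $N_j$ acts on $\mathbb R^m/U$. Rescaling $z$ by $\varepsilon$ gives (a), with $\beta=\tau\varepsilon^2$.

**Step 2: A bound for all orders.** Run an arbitrary order from $x_0=(1,0)$. We claim that

$$x_i=\xi_i(1,\sigma y_i),\qquad \xi_i>0,\qquad \|y_i\|=O(1). \tag{3.4}$$

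This is a variant of Meshulam's boundedness theorem [10]. We include a proof because we need uniform constants.

By Lemma 2(iii), every set $J$ of at most $m$ distinct rows is independent, uniformly for small $\eta$. We show by induction on $|J|$ that every product $W$ using exactly these rows has norm at most some fixed $\kappa_1<1$ on their span. Let $x$ be a unit vector in the span, and put $\vartheta=1-\|Wx\|^2$. For $r\in J$, let $W'$ be the part of $W$ before the first use of $r$. It uses fewer rows, contracts their span and fixes its orthogonal complement, so $\|W'x-x\|^2=O(\vartheta)$. The loss of norm in the next step gives $(r\cdot W'x)^2=O(\vartheta)$. Thus $(r\cdot x)^2=O(\vartheta)$ for all $r\in J$, which bounds $\vartheta$ away from zero.

Cut any initial part of the order into segments that use exactly $m$ distinct rows, the last possibly fewer. The rows of each segment annihilate a unit vector within angle $O(\sigma)$ of $(1,0)$. The tangent of the angle between $x_i$ and this vector does not increase within the segment, and a complete segment multiplies it by at most $\kappa_1$. By induction over the segments, the angle between $x_i$ and $(1,0)$ stays $O(\sigma)$. This proves (3.4).

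Now (3.1) gives $\xi_i/\xi_{i-1}=1+O(\tau)$, and (b) follows for small $\eta$.

**Step 3: Runs along the circuits.** Assume the hypothesis of (c). Define the *cost* of step $i$ by

$$c_i=\frac1{\gamma\tau}\log\frac{\xi_i}{\lambda\xi_{i-1}}-\frac{\|y_i\|^2-\|y_{i-1}\|^2}{2\gamma}.$$

Subtracting a telescoping term in order to expose the best orbits is a standard device in ergodic optimization [8]. By (3.1), (3.4) and (2.3),

$$c_i=(1-\Delta_i)^2+O(\eta), \tag{3.5}$$

where $\Delta_i$ is computed from $y_{i-1}$ by (2.2) at the base point. We must show that the errors $O(\eta)$ do not accumulate along the circuits.

Let $W$ be a product of $l$ of the matrices $W_j$, with $T$ steps in all. Write $B=\lambda^{-T}W$ in the block form (3.2), and expand it in products of blocks. By (3.3), each term of $B_{11}$ other than 1 is a product of positive multiples of numbers $\psi^{\mathsf T}M_wv$. Hence $B_{11}\ge1$, and the corresponding entry of any product of successive factors is at most $B_{11}$.

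Group the terms of the other blocks by their first and last visits to the first coordinate. Summing geometric series gives

$$\|B_{12}\|=O(\tau\eta)B_{11},\qquad \|B_{21}\|=O(\eta)B_{11},\qquad \|B_{22}\|\le\kappa^l+O(\tau\eta^2)B_{11}.$$

The scalar product of $(1,\sigma y')$ with the vector having coordinates $(\zeta,z)$ is $\zeta(1+\tau e_1\cdot y')+\tau(e_1+y')\cdot z$. So, for bounded $y$ and $y'$,

$$(1,\sigma y')\cdot W(1,\sigma y)=\lambda^TB_{11}\Big[1+\tau\big(1-e_1\cdot y+e_1\cdot y'+O(\eta+\kappa^l)\big)\Big]. \tag{3.6}$$

Suppose that a stretch of the order has product $W$ and starts at $y_i=y$. Taking $y'=0$ in (3.6) gives $\xi_{i+T}/\xi_i$. Comparing with unit vectors $y'$ gives $y_{i+T}=e_1+O(\eta+\kappa^l)$. Since $B_{11}\ge1$, the total cost of the stretch is at least

$$\frac{1-e_1\cdot y}{\gamma}-\frac{1-\|y\|^2}{2\gamma}-O(\eta+\kappa^l)=\frac{\|y-e_1\|^2}{2\gamma}-O(\eta+\kappa^l). \tag{3.7}$$

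The reversed stretch has product $W^{\mathsf T}$. For it, (3.6) and hence (3.7) hold with $-e_1$ in place of $e_1$.

**Step 4: Departures from the circuits.** Regard the first $i$ indices of the order as a sequence of edges. A *break* is a position at the middle of a triple that is not consecutive. Its *window* consists of the $2m+1$ positions centred there.

At the base point, $\sum(1-\Delta_t)^2$ over a window is a sum of squares of affine functions of the initial vector. Its minimum is attained, and it is positive by Lemma 2(iv). There are only finitely many possible windows. By (3.4) and (3.5), there is therefore a constant $\delta>0$ such that, for all small $\eta$, every window costs at least $\delta$.

Choose a maximal family of disjoint windows in $[1,i]$. Each interval of the complement has breaks only within $m$ positions of its ends. Away from the ends it follows the graph in a single direction, since two edges cannot be linked in both directions. So, after a bounded number of steps is removed at each end, it is a concatenation of $l\ge0$ whole circuits or the reverse of one.

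Choose $l_0$ so that the term $O(\kappa^l)$ in (3.7) is below $\delta/2$ for $l\ge l_0$. Apply (3.7) when $l\ge l_0$, and apply (3.5) to the removed steps and to intervals with $l<l_0$. For sufficiently small $\eta$, every interval then costs at least $-\delta$. The number of intervals exceeds the number of windows by at most one, so

$$c_1+\dots+c_i\ge-\delta.$$

Since $y_0=0$, this gives $\|x_i\|\ge\xi_i\ge e^{-\gamma\tau\delta}\lambda^i$, and (c) follows.

**Step 5: Computability.** Let the data be rational. Fix $\eta$ as above, and fix a small open box with rational corners around the base values of the vertices and of $h$. Then fix rational $\sigma,\varepsilon>0$ so small that (3.3) is solvable in this box for all $\|v\|\le1$, with all solutions in the box within $\eta$ of the base point. None of these choices depends on $v$.

For rational $v$, the solutions in the box, with the $\mu_j>0$ treated as unknowns, form a nonempty semialgebraic set defined over $\mathbb Q$. A real algebraic point of such a set can be computed [2]. $\square$

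## 4 Application to the ordering of linear equations

Real algebraic numbers are given as usual, by an integer polynomial and an isolating interval.

We use the following form of Post's correspondence problem. There is a fixed list of pairs of words $(X_j,Y_j)$, $3\le j\le s$, for which no algorithm decides, given an initial pair $(X,Y)$, whether

$$XX_{j_1}\cdots X_{j_l}=YY_{j_1}\cdots Y_{j_l} \tag{4.1}$$

for some $l\ge0$ and some indices. This is the construction in [7, Sect. 8.5] applied to a universal machine, whose input enters only the initial pair.

**Theorem 2.** *Let $\omega\in(0,2)$ be rational and let $0<\rho_0<1$. There are an integer $n$, a rational $\lambda<1$, and a computable family of $n\times22$ matrices of rank 22 with real algebraic entries, with the following properties. For each matrix, the cyclic order has rate $\lambda$, every order has rate at least $\rho_0$, and one of the following holds:*

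(i) *the cyclic order is optimal;*

(ii) *some periodic order that uses every row has rate less than $\lambda$.*

*No algorithm decides, for the matrices of this family, which alternative holds.*

*Proof.* We encode words by integers as in [12], and turn equality into an inequality by squaring, as is done for probabilistic automata [3]. Let $[X]$ be the value of the word $X$ in a base $D$ in which all letters are distinct nonzero digits. Add the indices $0,1,2$, each with a pair of empty words. Let the index $j$ act on integer triples by

$$(t_1,t_2,\theta)\mapsto\big(D^{|X_j|}t_1+[X_j],\ D^{|Y_j|}t_2+[Y_j],\ \theta+\chi_j\big),$$

where $\chi_1=1$, $\chi_2=-1$, and $\chi_j=0$ otherwise.

Consider the vector of the 18 monomials $t_1^at_2^b\theta^c$ with $a+b\le2$ and $c\le2$. The index $j$ acts on it by a triangular integer matrix $M_j$ with positive diagonal. Let $\psi$ be the coefficient vector of

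$$\theta^2\big(2(t_1-t_2)^2-1\big).$$

Let $v$ be the vector of monomials at $([X],[Y],0)$, divided by its $\ell_1$ norm. Only $v$ depends on $(X,Y)$. Theorem 1 with $d=18$ computes a matrix $A$ with 22 columns and a fixed number of rows, for which all rates are at least $\rho_0$.

Consider the periodic order that runs through group 0 and then through the groups of a word $w$ in $1,\dots,s$. On the invariant subspace of Theorem 1(a), its normalized product is

$$\begin{pmatrix}1&\beta\psi^{\mathsf T}\\ Gv&\mu_0GM_0\end{pmatrix}, \tag{4.2}$$

where $G$ is the product of the $\mu_jM_j$ along $w$. The eigenvalues on the quotient have modulus less than one.

The cyclic order has $w=12\dots s$. Since the indices 1 and 2 occur equally often, $\theta$ returns to zero after each period. Hence $\psi^{\mathsf T}(GM_0)^lGv=0$ for all $l\ge0$. By the Schur complement formula, the eigenvalues of (4.2) are 1 and those of the strict contraction $\mu_0GM_0$. So the cyclic order has rate $\lambda<1$. In particular, $A$ has rank 22.

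If (4.1) has no solution, then $t_1-t_2$ is a nonzero integer after every word. Thus $\psi^{\mathsf T}M_wv\ge0$ for all $w$, and Theorem 1(c) gives (i).

If (4.1) has a solution, let $w$ be that solution followed by $P$ copies of the index 1. The matrix $M_1$ is unipotent with $\|M_1^P\|=O(P^2)$, and so $\mu_1<1$. As $P\to\infty$,

$$\|G\|=O(P^2\mu_1^P),\qquad \psi^{\mathsf T}Gv=-cP^2\mu_1^P$$

with a constant $c>0$. At $G=0$ the matrix (4.2) has the simple eigenvalue 1, and its other eigenvalues are zero. The perturbed simple eigenvalue is real and equals

$$1+\beta\psi^{\mathsf T}Gv+O(\|G\|^2).$$

For large $P$ the spectral radius of (4.2) is therefore less than one, and the order has rate less than $\lambda$. Repeating its period sufficiently many times and appending $1,\dots,n$ gives an order as in (ii).

A decision between (i) and (ii) would thus decide (4.1). $\square$

**Corollary 1.** *For the matrices of Theorem 2 that satisfy* (ii), *the least period of an order faster than the cyclic one is not bounded by any computable function of the matrix.*

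*Proof.* Rates of periodic orders are algebraic numbers and can be compared exactly. A computable bound would reduce the decision to finitely many comparisons. $\square$

*Remark.* Theorem 2 concerns exact optimality. The gain in (ii) may be very small, and the theorem does not exclude computing the best rate approximately. Our systems are overdetermined and ill conditioned. The proof does not cover square matrices, matrices restricted to rational entries, or the asynchronous scheme of [5].

## 5 Infinite pool of relaxation parameters

We now allow a different $\omega_i\in(0,2)$ at each step. A finite schedule of pairs $(j_i,\omega_i)$ is *exact* if the corresponding product (1.1) is zero. It then solves $Ax=f$ for every consistent $f$ and every starting vector.

**Theorem 3.** *Let $A$ have $k$ columns and rank $k$. Choose $k$ independent rows, scale them to unit length, and let $\sigma_*$ be the least singular value of the resulting matrix. There is an exact schedule of length at most*

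$$k^2\Big(1+\frac{k}{2\sigma_*^2}\Big).$$

*If $A$ has real algebraic entries, a shortest exact schedule can be computed.*

*Proof.* Write a vector $x\ne0$ as $\sum c_jr_j$ in the chosen unit rows. Since $\sum c_j\,r_j\cdot x=\|x\|^2$, some $j$ with $c_j\neq0$ satisfies

$$\operatorname{sign}(c_j)\,r_j\cdot x\ge\|x\|^2/\|c\|_1.$$

A step with row $j$ changes only $c_j$, subtracting $\omega\,r_j\cdot x$ from it. If $|c_j|<2|r_j\cdot x|$, some $\omega\in(0,2)$ makes $c_j$ zero. Otherwise use $\omega=2$ provisionally and repeat. Such a reflection preserves $\|x\|$ and lowers $\|c\|_1^2$ by at least $2\|x\|^2$. Initially $\|c\|_1^2\le k\|x\|^2/\sigma_*^2$, so the first case occurs after at most $k/(2\sigma_*^2)$ reflections.

The condition $0<c_j/(r_j\cdot x)<2$ for the last step is open. We may therefore replace the reflections by steps with $\omega$ slightly below 2. Only indices in the original support of $c$ have been used, and one coefficient is now zero. After at most $k$ such phases, $x$ is annihilated.

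Apply this to a nonzero vector in the range of the product built so far. The rank of the product drops, so at most $k$ repetitions give an exact schedule.

Finally, for a given finite sequence of indices, exactness is a system of polynomial equations in the $\omega_i\in(0,2)$. For algebraic data one can decide whether it is solvable and compute a solution [2]. Testing the sequences in order of length finds a shortest exact schedule. $\square$

*Remark.* Finding the schedule in this proof requires solving linear systems, so it is not a practical method. Theorems 2 and 3 show that, for the operators (1.1), the optimization problem raised in [5] has an algorithmic solution when the relaxation parameter is free at each step, whereas for a fixed parameter even the optimality of a given order cannot be tested.
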